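\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Manifold Turnpikes from One Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal control problem with continuous stage cost has a turnpike at a manifold if it is strictly dissipative with respect to that manifold and cost controllable, terminal constraint included. We prove this theorem of Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum, Schaller and Worthmann by one chain of three inequalities. The proof condenses the classical dissipativity argument and is not a new method. For Lagrangian systems with one shape variable, one cyclic variable and diagonal mass matrix, we also obtain the correspondence between full and reduced optimality conditions from a single identity, when the shape variable and its adjoint are constant. Finally, a point mass shows that the hypotheses used in the chain cannot be omitted.
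\end{abstract}

\section{Introduction}

Turnpike theory originates in mathematical economics \cite{DSS,CHL}. It explains why solutions of an optimal control problem (OCP) with a long horizon stay near a distinguished steady state for all but a bounded amount of time. One explanation rests on dissipativity in the sense of Willems \cite{Willems}: time spent away from the steady state has a price, and an optimal solution has a bounded budget. This argument was given by Gr\"une \cite{Gruene} in discrete time and by Faulwasser, Korda, Jones and Bonvin \cite[Theorem~2]{FKJB} in continuous time. It has a precursor in \cite[Chapter~4]{CHL}; see \cite{FG} for a survey.

The steady state can be replaced by a set, as in the work of Tr\'elat and Zhang \cite{TZ}. Motivated by mechanical systems with symmetry, Faulwasser, Fla{\ss}kamp, Ober-Bl\"obaum, Schaller and Worthmann showed that strict dissipativity with respect to a manifold and cost controllability imply a manifold turnpike \cite[Theorem~16]{FFOSW}. Karsai \cite[Theorem~9]{Karsai} states a variant which assumes a uniform bound on the optimal cost, and applies it to port-Hamiltonian systems. Exponential turnpikes for problems with symmetry are studied in \cite{FMOW}, and the budget argument has recently been used in system identification \cite{SM}.

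This note gives a shorter proof of \cite[Theorem~16]{FFOSW} at full strength. We bound the time spent away from the manifold by one explicit function of the initial state, which is evidently bounded on compact sets. No earlier turnpike result is used. The saving is modest, since the proofs in \cite{FKJB,FFOSW} are already short. Our proof shares their mechanism, and we have not found a conceptually different one. For the comparison of optimality conditions in \cite[Proposition~10]{FFOSW} the method does change: restricting the Hamiltonian to a hyperplane replaces the computation of both optimality systems.

The note is organized as follows. Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:turnpike} proves the turnpike theorem. Section~\ref{sec:nco}, which is independent of that proof, treats the optimality conditions. Section~\ref{sec:example} tests the hypotheses on a point mass, and Section~\ref{sec:end} concludes.

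\medskip
\noindent\textbf{Notation}: We write $\mu$ for Lebesgue measure on $\mathbb R$ and $\dist(x,\mathcal T)$ for the Euclidean distance from $x$ to a nonempty set $\mathcal T\subseteq\mathbb R^n$. As usual, $\mathcal K$ is the class of continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. Statement numbers in \cite{FFOSW,FKJB,Karsai} refer to the arXiv versions.

\section{Optimal control with terminal constraints}\label{sec:setting}

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, a continuous stage cost $\ell:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and a terminal set $\Psi\subseteq\mathbb R^n$ be given. For $x^0\in\mathbb R^n$ and $T>0$, consider
\begin{equation}\label{eq:ocp}\tag{OCP}
\boxed{\begin{aligned}
&\text{minimize}&&\int_0^T\ell(x(t),u(t))\,\mathrm dt\\
&\text{subject to}&&\dot x=f(x,u)\ \text{a.e.},\quad x(0)=x^0,\quad x(T)\in\Psi
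\end{aligned}}
\end{equation}
over $x\in W^{1,\infty}([0,T],\mathbb R^n)$ and $u\in L^\infty([0,T],\mathbb R^m)$. A pair satisfying the constraints is \emph{admissible}. The infimum of the cost over admissible pairs is denoted by $V_T(x^0)$, and a pair attaining it is \emph{optimal}.

\section{Manifold turnpikes}\label{sec:turnpike}

Fix a set $\mathbb X\subseteq\mathbb R^n$ of initial states and a nonempty set $\mathcal T\subseteq\mathbb R^n$, for instance a manifold.

\subsection{Dissipativity, cost controllability and the turnpike property}

The following notions are those of \cite[Definitions~13--15]{FFOSW}. We omit the horizon $T=0$ and the monotonicity of $B$, which only weakens the hypotheses of the theorem.

\begin{definition}[Strict dissipativity]\label{def:diss}
We call \eqref{eq:ocp} strictly dissipative with respect to $\mathcal T$ on $\mathbb X$ if there are $\alpha\in\mathcal K$ and a function $S:\mathbb R^n\to[0,\infty)$, bounded on compact sets, such that every optimal pair $(x^\star,u^\star)$ with $x^0\in\mathbb X$ and $T>0$ satisfies
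\begin{equation}\label{eq:diss}
S(x^\star(T))-S(x^0)\le\int_0^T\Big(\ell(x^\star(t),u^\star(t))-\alpha\big(\dist(x^\star(t),\mathcal T)\big)\Big)\,\mathrm dt .
\end{equation}
\end{definition}

\begin{definition}[Cost controllability]\label{def:cc}
We call \eqref{eq:ocp} cost controllable on $\mathbb X$ if there is a bounded function $B:(0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:cc}
V_T(x^0)\le B(T)\,\ell^\star(x^0)\qquad\text{for all }x^0\in\mathbb X,\ T>0,
\end{equation}
where $\ell^\star(x^0)\doteq\inf_{u\in\mathbb R^m}\ell(x^0,u)$ and $0\cdot(-\infty)\doteq0$.
\end{definition}

\begin{definition}[Manifold turnpike property]\label{def:tp}
For an optimal pair $(x^\star,u^\star)$ and $\varepsilon>0$, put
\[
E_\varepsilon\doteq\{t\in[0,T]\mid\dist(x^\star(t),\mathcal T)>\varepsilon\}.
\]
This set is open in $[0,T]$, hence measurable. We say that \eqref{eq:ocp} has the manifold turnpike property with respect to $\mathcal T$ on $\mathbb X$ if, for each compact $K\subseteq\mathbb X$ and each $\varepsilon>0$, the measure $\mu(E_\varepsilon)$ is bounded uniformly over all $x^0\in K$, all $T>0$ and all optimal pairs.
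\end{definition}

\begin{remark}[The terminal constraint]
In \cite{FFOSW}, $V_T$ is introduced as the value function of the constrained problem and is used as such in the proof, but its displayed formula leaves out the condition $x(T)\in\Psi$. We include the condition. The two readings agree for $\Psi=\mathbb R^n$. For general $\Psi$ the theorem is false under the other reading, see Proposition~\ref{prop:needed}(f).
\end{remark}

\subsection{The turnpike estimate}

\begin{theorem}[{\cite[Theorem~16]{FFOSW}}]\label{thm:main}
If \eqref{eq:ocp} is strictly dissipative with respect to $\mathcal T$ on $\mathbb X$ and cost controllable on $\mathbb X$, then it has the manifold turnpike property with respect to $\mathcal T$ on $\mathbb X$.
\end{theorem}

\begin{proof}
For every optimal pair with $x^0\in\mathbb X$,
\begin{equation}\label{eq:chain}
\begin{split}
\alpha(\varepsilon)\,\mu(E_\varepsilon)
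&\le\int_0^T\alpha\big(\dist(x^\star(t),\mathcal T)\big)\,\mathrm dt\\
&\le S(x^0)+V_T(x^0)
\le S(x^0)+(\sup B)\,|\ell(x^0,0)| .
\end{split}
\end{equation}
The first inequality holds since the integrand is nonnegative and is at least $\alpha(\varepsilon)$ on $E_\varepsilon$. The second is \eqref{eq:diss} with $S\ge0$, and the third is \eqref{eq:cc} with $\ell^\star(x^0)\le|\ell(x^0,0)|$. The last expression is independent of $T$ and bounded on compact sets, and $\alpha(\varepsilon)>0$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
The first two steps of \eqref{eq:chain}, Markov's inequality and the dissipation inequality, are those of \cite{FKJB,FFOSW}. The proof in \cite{FFOSW} fixes $K$, derives separate constants for the storage and the cost, and combines them with a third estimate. Its cost constant comes from bounding $\ell^\star$ on $K$ by the Weierstrass theorem. This is valid, but $\ell^\star$ is in general only upper semicontinuous: for $\ell(x,u)=(1-xu)^2$ it equals $1$ at $x=0$ and $0$ elsewhere. Evaluating at $u=0$ removes the need to know anything about the regularity of $\ell^\star$. Compactness then enters once, at the end, and is applied only to the given functions $S$ and $\ell(\cdot,0)$.
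\end{remark}

\begin{remark}[Average cost]
Assume only strict dissipativity and let $x^0\in\mathbb X$. For every horizon $T$ at which an optimal pair exists, the second step of \eqref{eq:chain} gives $V_T(x^0)\ge-S(x^0)$. Thus every admissible pair has average cost at least $-S(x^0)/T$, and the lower limit of the average cost along such horizons $T\to\infty$ is nonnegative. In the proof of \cite[Proposition~18]{FFOSW} this is obtained by contradiction, under the further assumption that $S$ is bounded on $\Psi$.
\end{remark}

\section{Optimality conditions on the trim manifold}\label{sec:nco}

The systems which motivate Theorem~\ref{thm:main} have a shape variable $s$, a cyclic variable $\theta$ and state $x=(s,v_s,\theta,v_\theta)\in\mathbb R^4$. Let the diagonal mass matrix have entries $M_{11}(s),M_{22}(s)\ne0$, and let these and the potential $V(s)$ be $C^2$. Let the forces $f_s(u),f_\theta(u)$ and the cost $\ell(s,v_s,v_\theta,u)$ be $C^1$. The Euler--Lagrange equations $\dot x=f(x,u)$ are
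\begin{equation}\label{eq:EL}
\dot s=v_s,\quad
\dot v_s=\tau-\frac{M_{11}'v_s^2}{2M_{11}},\quad
\dot\theta=v_\theta,\quad
\dot v_\theta=\frac{f_\theta(u)-M_{22}'v_\theta v_s}{M_{22}},
\end{equation}
where $\tau(s,v_\theta,u)\doteq\big(\tfrac12M_{22}'v_\theta^2-V'+f_s(u)\big)/M_{11}$. The \emph{trim manifold} consists of the states with $v_s=0$ at which $\tau$ vanishes for some $u$.

With adjoint $\lambda=(\lambda_s,\lambda_{v_s},\lambda_\theta,\lambda_{v_\theta})$ and Hamiltonian $\mathcal H\doteq\ell+\lambda^\top f$, the full optimality system, without boundary conditions, is
\begin{equation}\label{eq:full}
\dot x=\partial_\lambda\mathcal H,\qquad
\dot\lambda=-\partial_x\mathcal H,\qquad
\partial_u\mathcal H=0 .
\end{equation}
The reduced problem of \cite{FFOSW} keeps $s$ constant and imposes $\tau=0$ with a multiplier $\lambda_{\mathcal T}$. Its Lagrangian is
\[
\mathcal L\doteq\ell(s,0,v_\theta,u)+\lambda_{\mathcal T}\,\tau+\lambda_\theta v_\theta+\lambda_{v_\theta}f_\theta(u)/M_{22}.
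\]
Writing $y=(\theta,v_\theta)$ and $p=(\lambda_\theta,\lambda_{v_\theta})$, the reduced system considered there is\footnote{This is \cite[(14)]{FFOSW}, where the term $-\lambda_\theta$ in $\dot\lambda_{v_\theta}$ is omitted. That term vanishes in both systems when the terminal state is free, since then $\dot\lambda_\theta=0$ and $\lambda_\theta(T)=0$. We compare the two systems as systems of equations and make no claim about their necessity for optimality.}
\begin{equation}\label{eq:red}
\dot s=0,\qquad
\dot y=\partial_p\mathcal L,\qquad
\dot p=-\partial_y\mathcal L,\qquad
\partial_{(u,s,\lambda_{\mathcal T})}\mathcal L=0 .
\end{equation}

\begin{proposition}[{Correspondence of optimality systems, cf.\ \cite[Proposition~10]{FFOSW}}]\label{prop:nco}
On an interval of positive length, let $x$ and $\lambda$ be absolutely continuous and $u\in L^\infty$. Suppose that $v_s=0$ and that $\lambda_s$ is constant, and set $\lambda_{\mathcal T}=\lambda_{v_s}$. Then \eqref{eq:full} holds a.e.\ if and only if \eqref{eq:red} and
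\begin{equation}\label{eq:normal}
\dot\lambda_{v_s}=-\lambda_s-\partial_{v_s}\ell+\lambda_{v_\theta}M_{22}'v_\theta/M_{22}
\end{equation}
hold a.e.
\end{proposition}

\begin{proof}
By \eqref{eq:EL}, we have $\mathcal H|_{v_s=0}=\mathcal L$. Hence, at $v_s=0$, the two functions have the same partial derivatives in every variable other than $v_s$. As $\dot v_s=\dot\lambda_s=0$ and $\partial_{\lambda_s}\mathcal L=0$, the equations of \eqref{eq:full} other than $\dot\lambda_{v_s}=-\partial_{v_s}\mathcal H$ are exactly \eqref{eq:red}. The remaining equation is \eqref{eq:normal}.
\end{proof}

\begin{remark}[The remaining equation]
It is observed in \cite{FFOSW} that \eqref{eq:normal} has no reduced counterpart. The converse part of \cite[Proposition~10]{FFOSW}, which sets $\lambda_s=0$, has to be read as excluding this equation. Indeed, take $M_{11}=M_{22}=1$, $V=0$, $f_s=u\in\mathbb R$, $f_\theta=0$ and $\ell=v_s+s^2+u^2$. Setting all variables to zero solves \eqref{eq:red}, whereas \eqref{eq:normal} becomes $0=-1$.
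\end{remark}

\section{Point mass: the role of the hypotheses}\label{sec:example}

The proof of Theorem~\ref{thm:main} relies on each of the six properties below. None is redundant, even for systems of the form \eqref{eq:EL}.

\begin{proposition}[Omitting a hypothesis]\label{prop:needed}
Theorem~\ref{thm:main} becomes false if any one of the following is dropped while the other assumptions are kept:
\begin{itemize}
\item[(a)] strictness in the monotonicity of $\alpha$;
\item[(b)] nonnegativity of $S$;
\item[(c)] boundedness of $S$ on compact sets;
\item[(d)] boundedness of $B$;
\item[(e)] continuity of $\ell$;
\item[(f)] the terminal constraint in the value function appearing in \eqref{eq:cc}.
\end{itemize}
\end{proposition}

\begin{proof}
Take \eqref{eq:EL} with $M_{11}=M_{22}=1$, $V=0$ and $m=1$.

For (a)--(e), let $f_s=f_\theta=0$, $\Psi=\mathbb R^4$ and $\mathbb X=\{(0,v,0,1)\mid0\le v\le1\}$. Let $\mathcal T$ be the open submanifold $\{x\mid s\notin[0,2]\}$, so that
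\[
\dist(x,\mathcal T)=d(s)\doteq\max\{0,1-|s-1|\}.
\]
The trajectories from $\mathbb X$ are $x(t)=(vt,v,t,1)$. All costs below are independent of $u$, so these trajectories are optimal. For $v>0$ and $T\ge2/v$ we have $\mu(E_{1/2})=1/v$. Since $\mathbb X$ is compact, the turnpike property fails.

Define $h(x)=1/v_s$ if $s=0$ and $v_s>0$, and $h(x)=0$ otherwise. For every $v\in[0,1]$ we have $h(x(t))=0$ for $t>0$, and
\[
D\doteq\int_0^Td(vt)\,\mathrm dt\le\min\{T,h(x^0)\}.
\]
Hence \eqref{eq:diss} and \eqref{eq:cc} hold in every row of the following table, and each row violates only the hypothesis named.
\[
\begin{array}{c|cccc|cc}
&\ell&S&\alpha(r)&B(T)&\text{\eqref{eq:diss} reads}&\text{\eqref{eq:cc} reads}\\\hline
\text{(a)}&0&0&0&1&0\le0&0\le0\\
\text{(b)}&0&-\theta&r&1&-T\le-D&0\le0\\
\text{(c)}&0&h&r&1&-h(x^0)\le-D&0\le0\\
\text{(d)}&1&0&r&T&0\le T-D&T\le T\\
\text{(e)}&d+h&0&r&1&0\le0&D\le h(x^0)
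\end{array}
\]

For (f), let $f_s(u)=-u^2$ and $f_\theta=0$, so that the trim manifold is $\mathcal T=\{v_s=0\}$. Take $\ell=v_s^2$, $\mathbb X=\{(0,1,0,0)\}$ and $\Psi=\{v_s\ge1\}$. Then \eqref{eq:diss} holds with $S=0$ and $\alpha(r)=r^2$. Without the terminal constraint, the input equal to $1$ up to time $1$ and to $0$ afterwards costs at most $1/3$. Since $\ell^\star(x^0)=1$, the unconstrained value function satisfies \eqref{eq:cc} for every $B\ge1$. With the terminal constraint, $\dot v_s=-u^2$ forces $u=0$ a.e. The only admissible pair thus has $v_s\equiv1$, and $\mu(E_{1/2})=T$ is unbounded.
\end{proof}

\section{Conclusions and Outlook}\label{sec:end}

Under strict dissipativity and cost controllability, the manifold turnpike property follows from the estimate \eqref{eq:chain}, which uses neither the geometry of $\mathcal T$ nor the form of the dynamics. The mechanical structure matters for the optimality conditions, where it enters through the identity $\mathcal H|_{v_s=0}=\mathcal L$. In applications, the work lies in finding a storage function and in reaching the terminal set at bounded cost. It would be useful to know when the multipliers of the reduced problem provide such a storage function.

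\begin{thebibliography}{99}

\bibitem{DSS}
R.~Dorfman, P.~Samuelson, and R.~Solow, \emph{Linear Programming and Economic Analysis}. McGraw-Hill, 1958.

\bibitem{CHL}
D.~Carlson, A.~Haurie, and A.~Leizarowitz, \emph{Infinite Horizon Optimal Control}. Springer, 1991.

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Gruene}
L.~Gr\"une, ``Economic receding horizon control without terminal constraints,'' \emph{Automatica}, vol.~49, pp.~725--734, 2013.

\bibitem{FKJB}
T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin, ``On turnpike and dissipativity properties of continuous-time optimal control problems,'' \emph{Automatica}, vol.~81, pp.~297--304, 2017. arXiv:1509.07315.

\bibitem{FG}
T.~Faulwasser and L.~Gr\"une, ``Turnpike properties in optimal control: An overview of discrete-time and continuous-time results,'' arXiv:2011.13670, 2020.

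\bibitem{TZ}
E.~Tr\'elat and C.~Zhang, ``Integral and measure-turnpike properties for infinite-dimensional optimal control systems,'' \emph{Math. Control Signals Syst.}, vol.~30, 2018. arXiv:1705.02762.

\bibitem{FFOSW}
T.~Faulwasser, K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, M.~Schaller, and K.~Worthmann, ``Manifold turnpikes, trims, and symmetries,'' \emph{Math. Control Signals Syst.}, vol.~34, pp.~759--788, 2022. Cited in the version arXiv:2104.03039 of April 2021.

\bibitem{Karsai}
A.~Karsai, ``Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply,'' arXiv:2301.09094, 2023.

\bibitem{FMOW}
K.~Fla{\ss}kamp, S.~Maslovskaya, S.~Ober-Bl\"obaum, and B.~Wembe, ``Trim turnpikes for optimal control problems with symmetries,'' \emph{Math. Control Signals Syst.}, 2025.

\bibitem{SM}
J.~D. Schiller and M.~A. M\"uller, ``Turnpike properties in nonlinear system identification,'' arXiv:2609.02071, 2026.

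\end{thebibliography}

\end{document}
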